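# Asymptotic linearity of M-estimators under rerandomization with many covariates and data-driven thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization redraws a treatment allocation until the baseline covariates are balanced. B. Wang and F. Li (2024) showed that it preserves the consistency and the influence function of M-estimators, and they identified the limit law. Their theorem requires a fixed number $q$ of rerandomization variables, a fixed threshold, and a smooth estimating function. We remove these three restrictions and allow acceptance probabilities that are exponentially small in $q$. When the leverages are of order $q/n$ and allocation is equal, every M-estimator with a regular Donsker estimating function remains asymptotically linear for $q$ up to a constant fraction of the sample size $n$. Under unequal allocation, smooth M-estimators remain asymptotically linear for $q=o(n^{3/4})$, and the unadjusted risk ratio shows that this range is exact. We also derive the limit law and cover best-choice rerandomization. The main tool is a finite-sample inequality that bounds the expected supremum of any centered linear process under rerandomization by a constant multiple of its value under independent coin flips.

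## 1 Introduction

Rerandomization (Morgan and Rubin, 2012) accepts a random allocation only if the Mahalanobis distance between the covariate means of the two arms is below a threshold $t$. Li, Ding and Rubin (2018) found the resulting limit law for the difference in means.

B. Wang and F. Li (2024, Theorem 1) extended that law to smooth M-estimators under super-population sampling and proved that the influence function is unchanged. Cytrynbaum (2024) obtained the same conclusion within a theory of finely stratified designs, and Chen and Li (2026) treated survival functions. These results keep the number $q$ of rerandomization variables fixed.

Y. Wang and X. Li (2022, 2023) let $q$ grow and the acceptance probability vanish for the difference in means, and Han and Wang (2026) did so for a difference in quantiles. Their arguments need the acceptance probability to dominate a Berry–Esseen error, and they generally reach the precision of perfect balance only for $q=o(\log n)$. B. Wang and F. Li (2024, Section 9) conjectured that the results for sample-size-dependent thresholds and best-choice rerandomization extend to general M-estimators and to machine learning estimators.

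The difficulty for an M-estimator is its nonlinear remainder. The existing proof bounds the probability of a bad event under simple randomization and divides by the acceptance probability. With many covariates, however, a first-order gain in precision requires $t/q$ to stay below one, and the acceptance probability is then exponentially small in $q$.

In this paper, we control the remainder without this division. First, we show that the centered assignment vector is sub-Gaussian with a constant free of $n$, $q$ and $t$, and we deduce a comparison inequality for suprema over arbitrary sets. Next, we establish consistency, asymptotic linearity and the limit law for possibly nonsmooth M-estimators. This confirms the M-estimation part of the conjecture over the range of thresholds specified below. Finally, we show that under unequal allocation asymptotic linearity breaks down at $q\asymp n^{3/4}$, although the centered limit law already breaks down beyond $q\asymp n^{1/2}$.

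Several ingredients come from earlier work. Lemma 1 adapts the discrete Bochner method of Boudou et al. (2006), in the two-spin form that S. Wang (2026) used for Ising models with arbitrary external fields. We retain the positive interaction term, as in the usual duality proof of the Brascamp–Lieb inequality. The passage to a hard threshold combines exponential tilting (Bahadur and Ranga Rao, 1960) with Stein's method (Chen, Goldstein and Shao, 2011). The passage to suprema uses the theorems of Talagrand (1987) and Bednorz and Latała (2014). Sub-Gaussianity is known for a different balancing design, the Gram–Schmidt walk (Harshaw et al., 2024).

Section 2 gives the setting and Section 3 the main theorem. Section 4 states the comparison inequality. Section 5 contains examples, including the one that proves sharpness, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notation, rerandomization, and M-estimation

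### 2.1 Sampling

Individual $i$ has complete data $W_i$, consisting of baseline covariates $X_i$ and all potential outcomes, including any missingness indicators. Let $O_i(a)$ be the function of $W_i$ that would be observed under treatment $a\in\{0,1\}$. With assignment $A_i$, we observe $O_i=O_i(A_i)$. The Euclidean norm is $\|\cdot\|$.

**Assumption 1 (Super-population sampling).** The $W_i$ are independent copies of $W$. The vector $X^r$ of rerandomization variables consists of the first $q=q_n\ge1$ terms of a fixed sequence of square-integrable functions of $X$, and $\operatorname{Var}(X^r)$ is nonsingular.

### 2.2 Simple randomization and rerandomization

Fix $\pi\in(0,1)$. Simple randomization draws independent Bernoulli($\pi$) assignments. For an allocation with arm sizes $N_1,N_0$ and arm means $\bar X^r_1,\bar X^r_0$, let
$$M=N_1N_0\,(\bar X^r_1-\bar X^r_0)^\top\Big\{\sum_i(X_i^r-\bar X^r)(X_i^r-\bar X^r)^\top\Big\}^{-1}(\bar X^r_1-\bar X^r_0),$$
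with $M=\infty$ if an arm is empty. Rerandomization repeats simple randomization until $M<t$. The threshold $t\in(0,\infty)$ may depend on $n$, on the covariates, and on auxiliary randomness. Thus, given $\mathcal G_n=\sigma(W_1,\dots,W_n,t)$, the allocation has the law of simple randomization conditioned on $M<t$. If no allocation is acceptable, any rule may be used.

Let $H$ be the orthogonal projection onto the column space of the centered $n\times q$ covariate matrix, and put
$$h=\max_iH_{ii},\qquad \omega^2=\sum_iH_{ii}^2,\qquad \kappa=\max(1,q/t).$$
When $H$ has rank $q$, we have $q/n\le h$ and $q^2/n\le\omega^2\le qh$. Let $\mathcal E_n$ be the event that $H$ has rank $q$ and $\kappa^2h\le c_\pi$, where $c_\pi>0$ is the constant in Theorem 2.

**Assumption 2 (Design).** $P(\mathcal E_n)\to1$. If $\pi\ne1/2$, then $\kappa\omega/\sqrt n=O_p(\rho_n)$ for a nonrandom sequence $\rho_n\to0$. If $\pi=1/2$, nothing more is assumed and we set $\rho_n=0$.

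### 2.3 M-estimation

Let $\theta\in\Theta\subset\mathbb R^{l+1}$, with $l$ fixed and first entry $\Delta$. For an estimating function $\psi$ with values in $\mathbb R^{l+1}$, write
$$\Psi_n(\theta)=\frac1n\sum_i\psi(O_i;\theta),\qquad \Psi(\theta)=\pi E\psi(O(1);\theta)+(1-\pi)E\psi(O(0);\theta).$$
An M-estimator is any $\hat\theta$ with $\Psi_n(\hat\theta)=o_p(n^{-1/2})$. Function classes are taken to be pointwise measurable, and conditions on vector-valued classes are meant coordinatewise.

**Assumption 3 (Regularity).** For $a=0,1$:

1. The class $\{\psi(O(a);\theta):\theta\in\Theta\}$ is Glivenko–Cantelli with an integrable envelope. An interior point $\underline\theta$ satisfies $\Psi(\underline\theta)=0$ and $\inf_{\|\theta-\underline\theta\|\ge\delta}\|\Psi(\theta)\|>0$ for all $\delta>0$.
2. The map $\Psi$ has an invertible derivative $B$ at $\underline\theta$.
3. For $\theta$ near $\underline\theta$, we have $\|\psi(O(a);\theta)-g_{a,\theta}(W)\|\le v(W)\|\theta-\underline\theta\|^2$. Here $v$ is integrable, $\{g_{a,\theta}\}$ is a Donsker class, and $E\|g_{a,\theta}-g_{a,\underline\theta}\|^2\to0$ as $\theta\to\underline\theta$.

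One may take $g_{a,\theta}=\psi(O(a);\theta)$ when this class is Donsker, or a Taylor polynomial when $\psi$ is twice differentiable. We call $\psi$ *smooth of order* $\alpha\in(0,1]$ if, in addition, for small $\delta$ and $\theta$ near $\underline\theta$,
$$E\sup_{\|\theta-\underline\theta\|\le\delta}\|g_{a,\theta}-g_{a,\underline\theta}\|^2=O(\delta^{2\alpha}),\qquad \Psi(\theta)=B(\theta-\underline\theta)+O(\|\theta-\underline\theta\|^{1+\alpha}).$$

Let $IF(O)$ be the first entry of $-B^{-1}\psi(O;\underline\theta)$, and let $V$ be its variance under simple randomization. Put $D=IF\{O(1)\}-IF\{O(0)\}$. Let $D_q$ be the $L_2$ projection of $D$ onto the span of the entries of $X^r-EX^r$.

## 3 Asymptotics for M-estimators with many rerandomization variables

For $\tau\in[0,\infty]$, define a random variable $r_\tau$ as follows. If $q$ is constant, $r_\tau$ is the first coordinate of an $N(0,I_q)$ vector conditioned to have squared norm below $q\tau$, and $r_0=0$. If $q\to\infty$, then $r_\tau\sim N(0,\min(1,\tau))$.

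**Theorem 1.** *Under rerandomization and Assumptions 1–3, the following hold.*

*(i) $\hat\theta-\underline\theta=O_p(n^{-1/2}+\rho_n)$.*

*(ii) The expansion*
$$\sqrt n(\hat\Delta-\underline\Delta)=\frac1{\sqrt n}\sum_iIF(O_i)+o_p(1)\tag{1}$$
*holds if $\rho_n=O(n^{-1/2})$, and in particular whenever $\pi=1/2$. It also holds if $\psi$ is smooth of order $\alpha$ and $\rho_n^{1+\alpha}=o(n^{-1/2})$.*

*(iii) Suppose that $V>0$, $\rho_n=o(n^{-1/2})$, $\kappa^2h\to_p0$ and $t/q\to_p\tau\in[0,\infty]$, and that $q$ is constant or tends to infinity. Suppose also that the sample covariance matrix $\hat\Sigma$ of $\operatorname{Var}(X^r)^{-1/2}X^r$ satisfies $1/\lambda_{\min}(\hat\Sigma)=O_p(1)$. Then*
$$\sqrt n(\hat\Delta-\underline\Delta)\to_d\sqrt V\Big(\sqrt{1-R^2}\,z+\sqrt{R^2}\,r_\tau\Big),\qquad R^2=\frac{\pi(1-\pi)}V\lim_nED_q^2,\tag{2}$$
*where $z\sim N(0,1)$ is independent of $r_\tau$. If $n^{-1}\sum_i\{\widehat{IF}_i-IF(O_i)\}^2\to_p0$, then $V$ and $R^2$ are consistently estimated by*
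$$\hat V=\frac1n\sum_i\widehat{IF}_i^{\,2},\qquad \hat R^2=\frac{\pi(1-\pi)\|H\hat D\|^2}{n\hat V},\qquad\text{where }\hat D_i=\frac{(A_i-\pi)\widehat{IF}_i}{\pi(1-\pi)}.$$

Theorem 1 contains Theorem 1 of B. Wang and F. Li (2024). For fixed $q$ and $t$, finite second moments give $h\to_p0$, $\omega\to_p0$ and $\hat\Sigma\to_pI_q$. Their regularity conditions imply ours by Example 1.

To see the range of the theorem, suppose that with probability tending to one $H$ has rank $q$, $h\le C_0q/n$ and $t\ge q/C_0$. We may then take $\rho_n=q/n$ when $\pi\ne1/2$. The table lists the permitted dimensions, where $c>0$ depends only on $C_0$. Its last column also uses the conditions of (iii) on $t/q$ and $\hat\Sigma$.

| Allocation and estimating function | Consistency | Linearity (1) | Limit law (2) |
|---|---|---|---|
| $\pi=1/2$, Assumption 3 only | $q\le cn$ | $q\le cn$ | $q=o(n)$ |
| $\pi\ne1/2$, smooth of order 1 | $q=o(n)$ | $q=o(n^{3/4})$ | $q=o(n^{1/2})$ |
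| $\pi\ne1/2$, Assumption 3 only | $q=o(n)$ | $q=O(n^{1/2})$ | $q=o(n^{1/2})$ |

Theorem 3 shows that the exponents $3/4$ and $1/2$ in the second row cannot be raised.

The ratio $t/q$ may also vanish. For instance, if $\pi=1/2$ and $h\to_p0$, the data-driven threshold $t=qh^{1/4}$ gives $\kappa^2h\to_p0$ and $\tau=0$. The limit in (2) is then $N(0,V(1-R^2))$, the law associated with perfect balance.

Best-choice rerandomization draws $T=T_n\ge2$ simple randomizations with nonempty arms and keeps the one with the smallest $M$, breaking ties at random. The next result brings it within the scope of Theorem 1.

**Proposition 1.** *Suppose that $H$ has rank $q$ with probability tending to one and that $T^{6/q}h\to_p0$. Then best-choice rerandomization is a rerandomization with a random threshold for which $\kappa=O_p(T^{3/q})$. If also $T^{1/q}\to\infty$, then $t/q\to_p0$.*

## 4 A finite-sample comparison with simple randomization

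In the next theorem the covariates and the threshold are nonrandom and $H$ has rank $q$. Write $\pi_i=P(A_i=1)$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs.

**Theorem 2.** *For each $\pi\in(0,1)$ there are constants $c_\pi,C_\pi>0$ with the following property. For every $n$, every covariate matrix and every threshold with $\kappa^2h\le c_\pi$, an acceptable allocation exists, and under rerandomization:*

*(a) $E\exp\{\sum_iu_i(A_i-\pi_i)\}\le\exp(C_\pi\|u\|^2)$ for all $u\in\mathbb R^n$.*

*(b) For every nonempty bounded set $\mathcal T\subset\mathbb R^n$,*
$$E\sup_{u\in\mathcal T}\Big|\sum_iu_i(A_i-\pi_i)\Big|\le C_\pi\,E\sup_{u\in\mathcal T}\Big|\sum_iu_i\epsilon_i\Big|.$$

*(c) $\{\sum_i(\pi_i-\pi)^2\}^{1/2}\le C_\pi(1+\kappa\omega)$. If $\pi=1/2$, then every $\pi_i=1/2$.*

The acceptance probability does not enter these bounds. Under equal allocation, every bound on the expected supremum of an empirical process therefore carries over from independent data, up to a universal factor.

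**Corollary 1.** *Let $\pi=1/2$ and let Assumption 1 hold. Write $E^*$ for expectation under simple randomization. For any class $\mathcal F$ of integrable functions, possibly depending on $n$, put $S_n=\sup_{f\in\mathcal F}|n^{-1}\sum_if(O_i)-E^*f(O)|$. Then $E[S_n1_{\mathcal E_n}]\le C\,E^*S_n$ for a universal constant $C$.*

Under unequal allocation the $\pi_i$ can differ from $\pi$, a source of bias already noted by Morgan and Rubin (2012). Part (c) bounds this drift, which is the only reason that $\rho_n$ appears in Theorem 1.

## 5 Examples

**Example 1 (Smooth M-estimators).** Assumption 3 of B. Wang and F. Li (2024), which they apply to ANCOVA, logistic g-computation, doubly robust and mixed-model estimators, includes the following conditions. The set $\Theta$ is compact, $\Psi$ has a unique zero, that zero is interior, and $B$ is invertible. The function $\psi$ is twice continuously differentiable with an integrable envelope, and its first two derivatives have an integrable envelope near $\underline\theta$. Both $\psi$ and its first derivative are square-integrable at $\underline\theta$.

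Continuity and compactness give our Assumption 3(1). Take $g_{a,\theta}$ to be the first-order Taylor polynomial at $\underline\theta$. The rest of Assumption 3 follows, and $\psi$ is smooth of order 1.

**Example 2 (Quantile treatment effect).** For $p\in(0,1)$ and $\theta=(\Delta,\xi)$, let
$$\psi=\big(A[1\{Y\le\xi+\Delta\}-p],\ (1-A)[1\{Y\le\xi\}-p]\big).$$
Suppose that each potential outcome has a density that is positive and Lipschitz near its $p$-quantile. Indicators of half-lines form a Donsker class, so Assumption 3 holds, and $\psi$ is smooth of order $1/2$. In the setting of the table, (1) holds for $q\le cn$ if $\pi=1/2$ and for $q=o(n^{2/3})$ otherwise.

**Example 3 (Unadjusted risk ratio).** Let $S\sim\text{Bernoulli}(1/2)$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs, independent of $S$. Put
$$X^r=(S\xi_1,\dots,S\xi_q),\qquad Y(1)=Y(0)=S,\qquad t=q/2.$$
The ratio $\hat\Delta$ of the treated and control outcome means solves the estimating equations with $\psi=(\mu_1-\Delta\mu_0,\,A(Y-\mu_1),\,(1-A)(Y-\mu_0))$. This falls under Example 1, with $\underline\Delta=1$ and $IF(O)=(2Y-1)(A-\pi)/\{\pi(1-\pi)\}$.

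**Theorem 3.** *In Example 3, let $\pi\ne1/2$, $q/\sqrt n\to\infty$ and $q/n\to0$. Then $\kappa=2$, $\lambda_{\min}(\hat\Sigma)\to_p1$, and $h\le12q/n$ with probability tending to one. Moreover,*
$$\frac nq(\hat\Delta-1)\to_p\frac{2\pi-1}{4\pi(1-\pi)},\qquad \frac{n^2}{q^2}\Big\{\hat\Delta-1-\frac1n\sum_iIF(O_i)\Big\}\to_p\frac{(2\pi-1)^2}{16\pi(1-\pi)^2}.$$
*Consequently (2) fails, and (1) holds if and only if $q=o(n^{3/4})$.*

## 6 Discussion

Consistency, asymptotic linearity and the limit law hold together when $q$ is fixed, but they separate as $q$ grows. Theorem 2 explains why. Rerandomization increases fluctuations by at most a constant factor, uniformly over function classes. Under unequal allocation it also creates a drift of order $q/n$, which affects the limit law at first order and the linear expansion at second order.

Our thresholds must be at least of order $q\sqrt h$. We do not claim that this restriction is optimal, and the constant $c_\pi$ is not explicit. We have not treated stratified rerandomization or the part of the conjecture that concerns cross-fitted machine learning estimators. The results describe the law of the design and do not address the cost of sampling from it.

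## Appendix: Proofs

### A.1 Lemmas

For $F:\{\pm1\}^n\to\mathbb R$, let $\partial_iF=(F|_{z_i=1}-F|_{z_i=-1})/2$ and $\nabla F=(\partial_iF)_i$. For a random vector $Z$ with a positive mass function on $\{\pm1\}^n$, put $m_i=E[Z_i\mid Z_j,j\ne i]$ and $s_i=1-m_i^2$. Conditioning on the other coordinates gives
$$E[(Z_i-m_i)F]=E[s_i\,\partial_iF].\tag{3}$$

**Lemma 1.** *There is a universal $\varepsilon_0>0$ such that the following holds. Let $J$ be positive semidefinite with $\max_i\sum_jJ_{ij}^2\le\varepsilon_0$, and put $\|w\|_*^2=w^\top(I+J)^{-1}w$. For any $b\in\mathbb R^n$, if $P(Z=z)\propto\exp(b^\top z-z^\top Jz/2)$, then*
$$\operatorname{Var}F\le2E\|\nabla F\|_*^2\quad\text{for all }F,\qquad Ee^{w^\top(Z-EZ)}\le e^{\|w\|_*^2}\quad\text{for all }w.$$

*Proof.* Define $\mathcal Lf=\sum_i(Z_i-m_i)\partial_if$. By (3), $E[F\mathcal Lf]=\sum_iE[s_i\,\partial_iF\,\partial_if]$. Hence $\mathcal L$ is self-adjoint and its kernel consists of the constants, so we can solve $\mathcal Lf=F-EF$. Put
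$$p_i=(1-Z_im_i)\partial_if,\qquad v_i=s_i\partial_if=(1+Z_im_i)p_i.$$
Then $\mathcal Lf=\sum_iZ_ip_i$ and $Ep_i^2=E[s_i(\partial_if)^2]\ge Ev_i^2$.

Fix $i\ne j$ and condition on the remaining coordinates. The conditional mass function has the form $P_{ij}\propto\exp(b_i'z_i+b_j'z_j-J_{ij}z_iz_j)$. Since $1-z\tanh x=e^{-zx}/\cosh x$ for $z=\pm1$,
$$P_{ij}\,(1-z_im_i)(1-z_jm_j)\propto\frac{e^{J_{ij}z_iz_j}}{\cosh(b_i'-J_{ij}z_j)\cosh(b_j'-J_{ij}z_i)}.$$
By Taylor expansion, the logarithm of the right side is a constant plus $J_{ij}(z_i+m_i)(z_j+m_j)+O(J_{ij}^2)$, uniformly in $b_i',b_j'$. So there is a number $c_{ij}>0$ such that, at all four values of $(z_i,z_j)$,
$$c_{ij}=P_{ij}\,(1-z_im_i)(1-z_jm_j)\{1-J_{ij}(z_i+m_i)(z_j+m_j)+O(J_{ij}^2)\}.$$
Multiply by $z_iz_j\,\partial_if\,\partial_jf$ and sum over the four values. The left side becomes $4c_{ij}(\partial_i\partial_jf)^2\ge0$. Averaging over the remaining coordinates gives
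$$E[Z_iZ_jp_ip_j]\ge J_{ij}E[v_iv_j]-CJ_{ij}^2E|p_ip_j|.$$
Sum over $i\ne j$, add the diagonal terms, and use $J_{ii}\le\sqrt{\varepsilon_0}$. For small $\varepsilon_0$ we obtain
$$\operatorname{Var}F=E(\mathcal Lf)^2\ge(1-C\varepsilon_0-\sqrt{\varepsilon_0})E\|v\|^2+E[v^\top Jv]\ge\tfrac12E[v^\top(I+J)v].$$
On the other hand, $\operatorname{Var}F=E[\nabla F^\top v]$. The Cauchy–Schwarz inequality gives the first claim.

The second derivative of $s\mapsto\log Ee^{sw^\top Z}$ is the variance of $w^\top Z$ under the field $b+sw$, and so is at most $2\|w\|_*^2$. This gives the second claim. ∎

**A smooth version of the design.** Put $Z=2A-\mathbf 1$, $m=2\pi-1=\tanh\zeta$ and $\sigma^2=1-m^2$. For nonempty arms, direct calculation gives $M=Z^\top HZ/(1-\bar Z^2)$. Hence
$$M<t\iff K<t,\qquad\text{where }K=Z^\top QZ,\quad Q=H+tn^{-2}\mathbf 1\mathbf 1^\top.$$
For $\beta\ge0$ and $u\in\mathbb R^n$, define
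$$\mu_{\beta,u}(z)\propto\exp\{(\zeta\mathbf 1+u)^\top z-\beta z^\top Qz/2\},\qquad \gamma=1+\beta\sigma^2.$$
We write $E_u$, or just $E$, for expectation under this law. Let $d_i=Q_{ii}$, $Q_0=Q-\operatorname{diag}(d)$ and $y=Q_0Z$. Then $y_i$ does not depend on $Z_i$, $\partial_iK=2y_i$, and $m_i=\tanh(\zeta+u_i-\beta y_i)$.

Lemmas 2–4 concern arbitrary sequences of nonrandom $(n,H,t,\beta,u)$ satisfying
$$t=O(q),\qquad\gamma^2h\to0,\qquad\|u\|^2=o(q).\tag{4}$$
Constants may depend on $\pi$ and on the sequence. Because the lemmas hold for every such sequence, they hold uniformly over any ranges of $\beta$ and $u$ on which (4) holds uniformly.

Under (4), we have $t/n=O(h)$, so eventually $Q^2\preceq Q\preceq I$. Also,
$$\max_id_i=O(h),\qquad\operatorname{tr}Q=q+o(1),\qquad\|d\|+t/\sqrt n=O(\omega),\qquad\gamma^2\omega^2\le\gamma^2qh=o(q).$$
Lemma 1 applies with $J=\beta Q$, since $\sum_jJ_{ij}^2\le\beta^2d_i\to0$. Diagonalizing $Q$ shows that $\|Qw\|_*^2\le w^\top Qw/\gamma$. Thus $\|Q_0w\|_*^2\le C\|w\|^2/\gamma$, and the $i$th column of $Q_0$ has squared $*$-norm at most $Cd_i/\gamma$. With $\bar y=Ey$, the exponential bound in Lemma 1 gives
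$$E|y_i-\bar y_i|^k\le C(d_i/\gamma)^{k/2},\qquad k=2,3.\tag{5}$$

Next consider $F=\sum_i\varphi_i(Z_i,y_i)$, where $|\varphi_i''|\le c_i$ and primes denote derivatives in the second argument. Taylor expansion gives
$$\partial_jF=\tfrac12\{\varphi_j(1,y_j)-\varphi_j(-1,y_j)\}+(Q_0\varphi')_j+O\Big(\sum_ic_iQ_{ij}^2\Big).$$
The symmetric matrix $(Q_{ij}^2)$ has $j$th row sum at most $d_j$. Lemma 1 therefore yields
$$\operatorname{Var}F\le C\Big[\sum_iE\{\varphi_i(1,y_i)-\varphi_i(-1,y_i)\}^2+\frac1\gamma\sum_iE(\varphi_i')^2+\min\big(h^2\|c\|^2,\ qh\|c\|_\infty^2\big)\Big].\tag{6}$$

Finally, put $b_u=E_uZ-m\mathbf 1$ and $\eta_i=\min(1,|u_i|+\gamma|y_i|)$. Note that $|s_i-\sigma^2|\le C\eta_i$.

**Lemma 2.** *Under (4), $\|b_0\|=O(\gamma\omega)$ and $b_0^\top Qb_0=O(\gamma\omega^2)$. Moreover,*
$$\|b_u\|^2=o(q),\qquad\|\bar y\|^2+\sum_iE[\eta_iy_i^2]=o(q/\gamma),\qquad\sum_i\bar y_i=m(t-q)+o(q),\tag{7}$$
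$$E\|y\|^2=\{1+o(1)\}\frac{\sigma^2q}\gamma,\qquad EK=\{1+o(1)\}\frac{\sigma^2q}\gamma+\{m^2+o(1)\}t.\tag{8}$$

*Proof.* Since $H\mathbf 1=0$,
$$\bar y_i=(Qb_u)_i+mt/n-d_iEZ_i.\tag{9}$$

First let $u=0$. If $\beta=0$, then $b_0=0$. Otherwise put $x=Qb_0$ and $p_i=m-\tanh(\zeta-\beta x_i)$. Apply Taylor expansion, (5) and (9) to $EZ_i=E\tanh(\zeta-\beta y_i)$. This gives $b_0=e-p$ with $|e_i|\le C\beta(d_i+t/n)$. In particular, $\|e\|_\infty\to0$ and $\|e\|=O(\beta\omega)$.

Each $p_i$ has the sign of $x_i$, and $c\min(1,\beta|x_i|)\le|p_i|\le\beta|x_i|$. Hence, eventually,
$$|e_ix_i|\le\tfrac12p_ix_i+Ce_i^2/\beta.$$
Indeed, if $\beta|x_i|\ge1$, then $|e_i|\le|p_i|/2$. Otherwise $p_ix_i\ge c\beta x_i^2$ and the arithmetic–geometric mean inequality applies. Taking the inner product of $b_0=e-p$ with $x$ now gives
$$b_0^\top Qb_0+\tfrac12p^\top x\le C\beta\omega^2.$$
Since $\|p\|^2\le\beta\,p^\top x$, both bounds on $b_0$ follow.

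For general $u$, Lemma 1 gives
$$w^\top(b_u-b_0)=\int_0^1\operatorname{Cov}_{su}(w^\top Z,u^\top Z)\,ds\le2\|w\|_*\|u\|.$$
Taking $w=(I+\beta Q)(b_u-b_0)$ shows that $(b_u-b_0)^\top(I+\beta Q)(b_u-b_0)\le4\|u\|^2$. Since $\gamma Q\preceq I+\beta Q$, we get $\|b_u\|^2=o(q)$ and $b_u^\top Qb_u=o(q/\gamma)$. By (9), $\|\bar y\|^2=o(q/\gamma)$. Then (5) gives $E\|y\|^2=O(q/\gamma)$ and
$$\sum_iE[\eta_iy_i^2]\le C\Big\{\|\bar y\|^2+\gamma\sum_i(d_i/\gamma)^{3/2}+\|u\|\|d\|/\gamma\Big\}=o(q/\gamma).$$
Also $\bar Z\to m$ in $L_2$, so $\sum_i\bar y_i=tE\bar Z-m\operatorname{tr}Q-d^\top b_u=m(t-q)+o(q)$. This proves (7).

Because $\|y-HZ\|=O(\omega)$, we have $EK=E\|y\|^2+o(q/\gamma)+\{m^2+o(1)\}t$. Next, $m_i=m-\beta\sigma^2y_i+O(|u_i|+\gamma\eta_i|y_i|)$, so (7) gives
$$EK-\operatorname{tr}Q=\sum_iE[y_im_i]=m^2(t-q)-\beta\sigma^2E\|y\|^2+o(q).$$
Comparing the two expressions for $EK$ yields $\gamma E\|y\|^2=\sigma^2q+o(q)$, and (8) follows. ∎

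**Lemma 3.** *Assume (4) and $q\to\infty$. Let $U=\gamma(K-E_uK)/\sigma^2$, and let $p_q$ be the $N(0,2q)$ law. Uniformly over intervals $\mathcal I$, whose length we denote by $|\mathcal I|$,*
$$P_u(U\in\mathcal I)=p_q(\mathcal I)+o\big(\min\{1,(1+|\mathcal I|)/\sqrt q\}\big).$$
*If $\|u\|=O(1)$, then also $\gamma(E_uK-E_0K)=o(\sqrt q)$.*

*Proof.* Fix $\delta\in(0,\sigma^2/4)$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\delta/2,\delta/2]$ and vanishes outside $[-\delta,\delta]$. Constants may depend on $\delta$ unless stated otherwise. Put
$$\hat y_i=y_i\chi(\gamma y_i),\qquad G=\sum_i\hat y_i(Z_i-m_i),\qquad\Lambda_i=2\gamma\sigma^{-4}s_i\hat y_iy_i\ge0,\qquad\Lambda=\sum_i\Lambda_i.$$

*Step 1: moments of $\Lambda$.* We have $|s_i\hat y_i-\sigma^2y_i|\le C\eta_i|y_i|$, so Lemma 2 gives $E\Lambda=2q+o(q)$. As a function of $y_i$, the product $s_i\hat y_iy_i$ has first derivative $O(|y_i|)$ and second derivative $O(1)$. By (6),
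$$\operatorname{Var}\Lambda\le C\gamma^2(q/\gamma^2+qh)=O(q).$$

*Step 2: $\operatorname{Var}(G-\gamma K)=o(q)$.* Write
$$G=\sum_iy_i(Z_i-m+\beta\sigma^2y_i)+\sum_i\varphi_i(Z_i,y_i),$$
where $\varphi_i(z,y)=y\chi(\gamma y)\{z-\tanh(\zeta+u_i-\beta y)\}-y(z-m+\beta\sigma^2y)$. Considering the cases $\gamma|y_i|\le\delta/2$ and $\gamma|y_i|>\delta/2$ separately gives
$$|\varphi_i(1,y_i)-\varphi_i(-1,y_i)|\le C\eta_i|y_i|,\qquad|\varphi_i'|\le C(|u_i|+\gamma\eta_i|y_i|),\qquad|\varphi_i''|\le C\gamma.$$
By (6) and (7), the second sum has variance $o(q)$.

With $\Gamma=Q_0^2-Q$, the first sum equals
$$\gamma K-\operatorname{tr}Q-m\mathbf 1^\top Q_0Z+\beta\sigma^2Z^\top\Gamma Z.$$
The linear term has variance at most $2\|Q_0\mathbf 1\|^2=O(\omega^2)$. For the quadratic term, use
$$\Gamma Z=(Q^2-Q)Z-Q\operatorname{diag}(d)Z-\operatorname{diag}(d)y.$$
It follows that $\|\Gamma Z\|\le C(\omega+h\|y\|)$, and we also have $|\Gamma_{jj}|\le2d_j$. Since $\partial_j(Z^\top\Gamma Z)=2(\Gamma Z)_j-2\Gamma_{jj}Z_j$, Lemma 1 bounds the variance of $\beta Z^\top\Gamma Z$ by $C\gamma^2qh=o(q)$. This proves the step. As $EG=0$, it says that $E(G-\sigma^2U)^2=o(q)$.

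*Step 3: normal approximation.* Let $f$ be bounded and Lipschitz. Then $\partial_if(U)=2\gamma\sigma^{-2}y_i\bar f_i'$, where $\bar f_i'$ is the average of $f'$ between the two values of $U$ obtained by setting $Z_i=\pm1$. When $\Lambda_i\ne0$, these values differ by at most $\delta'=4\delta/\sigma^2<1$. By (3) and Step 2,
$$E[Uf(U)]=\sum_iE[\Lambda_i\bar f_i']+o(\sqrt q)\,\|f\|_\infty.\tag{10}$$

Let $\tilde U=U/\sqrt{2q}$. Step 1 and (10) give $E[\tilde Uf(\tilde U)-f'(\tilde U)]\to0$, uniformly over $f$ with $\|f\|_\infty,\|f'\|_\infty,\|f''\|_\infty\le2$. The solution of Stein's equation for a 1-Lipschitz test function satisfies these bounds (Chen, Goldstein and Shao, 2011, Lemma 2.4). Hence $\tilde U\to N(0,1)$ in Wasserstein distance. In particular, the distribution function of $\tilde U$ converges uniformly, and $E[\tilde U1\{\tilde U>x\}]$ converges uniformly in $x$ to the standard normal density at $x$.

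*Step 4: short intervals.* For an interval $\mathcal J$ of length at most 3, take $f(x)=\int_{\mathcal J}1\{x>s\}\,ds$. Step 3 gives $E[Uf(U)]=2q\,p_q(\mathcal J)+o(\sqrt q)$, uniformly in $\mathcal J$.

Now let $|\mathcal I|\le1$, and let $\mathcal I^+$ and $\mathcal I^-$ be obtained by enlarging and shrinking $\mathcal I$ by $\delta'$ at each end. Applying (10) with $\mathcal J=\mathcal I^\pm$ yields
$$2q\,p_q(\mathcal I^-)-o(\sqrt q)\le E[\Lambda1\{U\in\mathcal I\}]\le2q\,p_q(\mathcal I^+)+o(\sqrt q).$$
By Step 1 and the Cauchy–Schwarz inequality,
$$\big|E[\Lambda1\{U\in\mathcal I\}]-E\Lambda\cdot P(U\in\mathcal I)\big|\le C\{qP(U\in\mathcal I)\}^{1/2}.$$
These inequalities first give $P(U\in\mathcal I)=O(q^{-1/2})$. The last error is therefore $O(q^{1/4})$, and
$$\limsup\ \sqrt q\sup_{|\mathcal I|\le1}|P(U\in\mathcal I)-p_q(\mathcal I)|\le\delta'.$$
The left side does not involve $\delta$, so it is zero. Splitting a longer interval into pieces of length at most one, and using Step 3 when $1+|\mathcal I|>\sqrt q$, proves the first claim.

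*Step 5: the mean.* Let $\|u\|=O(1)$. We have $\gamma(E_uK-E_0K)=\int_0^1\operatorname{Cov}_{su}(\gamma K,u^\top Z)\,ds$. By Step 2 and (3), the integrand equals $\sum_iu_iE_{su}[s_i\hat y_i]+o(\sqrt q)$. By (7), uniformly in $s$,
$$\sum_i(E_{su}[s_i\hat y_i])^2\le C\Big\{\|\bar y\|^2+\sum_iE_{su}[\eta_iy_i^2]\Big\}=o(q).$$
The second claim follows. ∎

**Lemma 4.** *Assume (4) with $u=0$, and suppose that $\pi=1/2$ or $\gamma\omega\to0$. Let $Hw=0$, $Hv=v$, $\|w\|_\infty\to0$ and $\|w\|^2+\|v\|^2\to\varsigma^2<\infty$. Then $F=(w+\sqrt\gamma\,v)^\top(Z-EZ)$ converges in law to $N(0,\sigma^2\varsigma^2)$.*

*Proof.* If $\pi=1/2$, then $\bar y=0$ by symmetry. Otherwise, (9) and Lemma 2 give $\bar y_i^2\le C(d_i\,b_0^\top Qb_0+h^2)\le C(\gamma h\omega^2+h^2)$. In both cases,
$$\gamma\max_iE(s_i-\sigma^2)^2\le C\gamma^3\max_i(\bar y_i^2+h/\gamma)\to0.\tag{11}$$

Put $x=w+\gamma^{-1/2}v$ and $r=w+\sqrt\gamma\,v=(I+\beta\sigma^2H)x$. Then
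$$r^\top Z=\sum_ix_i(Z_i-m_i)+\sum_ix_i(m_i+\beta\sigma^2y_i)+\beta\sigma^2x^\top(H-Q_0)Z.$$
By (6) and (11), the second term has variance at most $C\{\gamma\sum_ix_i^2E(s_i-\sigma^2)^2+\gamma^4h^2\}\to0$. The third has variance $O(\gamma^2h^2)$, because $H-Q_0$ has operator norm $O(h)$. For $f$ bounded with two bounded derivatives, (3) therefore gives
$$E[Ff(F)]=E\Big[f'(F)\sum_ix_ir_is_i\Big]+O\Big(\sum_i|x_i|r_i^2\Big)+o(1).$$
Since $\|v\|_\infty\le\sqrt h\|v\|$, we have $\sum_i|x_i|r_i^2=O(\|w\|_\infty+\gamma\sqrt h)\to0$. Since $\|x\|\|r\|=O(\sqrt\gamma)$ and $x^\top r\to\varsigma^2$, (11) shows that $\sum_ix_ir_is_i\to\sigma^2\varsigma^2$ in $L_1$.

Finally, $\operatorname{Var}F\le2\|r\|_*^2=O(1)$. So the sequence is tight, and every limit point satisfies $E[Ff(F)]=\sigma^2\varsigma^2Ef'(F)$. Taking sines and cosines for $f$ identifies the limit. ∎

**The hard threshold.** Let $\nu$ be the law of $Z$ under rerandomization. For any $\beta\ge0$, put
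$$\Omega=e^{\beta(K-t)/2}1\{K<t\}=e^{\lambda U_0}1\{U_0<0\}\le1,$$
where $U_0=\gamma(K-t)/\sigma^2$ and $\lambda=(1-1/\gamma)/2$. If $E_0\Omega>0$, then $d\nu/d\mu_{\beta,0}=\Omega/E_0\Omega$, and so
$$E_\nu e^{u^\top(Z-E_0Z)}=E_0e^{u^\top(Z-E_0Z)}\cdot\frac{E_u\Omega}{E_0\Omega}.\tag{12}$$

**Lemma 5.** *Consider nonrandom designs with $\kappa^2h\to0$ and $t/q\to\tau\in[0,\infty]$, where $q$ is constant or tends to infinity. One can choose $\beta$ with $\gamma/\kappa\to1$, and with $\beta=0$ if $\tau=\infty$, so that eventually*
$$E_0\Omega\ge c/\sqrt q,\qquad E_\nu e^{u^\top(Z-E_0Z)}\le Ce^{2\|u\|^2}\quad\text{for all }u\in\mathbb R^n.\tag{13}$$
*Suppose further that $\pi=1/2$ or $\kappa\omega\to0$. If $\|u\|_\infty\to0$, $\|(I-H)u\|\to a_1$ and $\|Hu\|\to a_2$, with $a_1,a_2$ finite, then under $\nu$*
$$\sum_iu_i(A_i-\pi)\to_d\sqrt{\pi(1-\pi)}\,(a_1z+a_2r_\tau).\tag{14}$$

*Proof.* For (14), write $v=Hu$ and $w=u-v$, so that $\|w\|_\infty\to0$. Note that $A-\pi\mathbf 1=(Z-m\mathbf 1)/2$ and $\sigma^2=4\pi(1-\pi)$. Under the hypothesis of (14), each choice of $\beta$ below gives $\|b_0\|\to0$, either because $b_0=0$ or by Lemma 2. We may therefore center at either $E_0Z$ or $m\mathbf 1$. Put $\tau_1=\min(1,\tau)$.

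*Case 1: $\tau=\infty$.* Take $\beta=0$. Under simple randomization, $E[Z^\top HZ]=\sigma^2q$ and $\bar Z\to_pm$. Markov's inequality gives $E_0\Omega\to1$. The claims follow from Hoeffding's lemma and the Lindeberg theorem.

*Case 2: $\tau<\infty$ and $q$ is constant.* Take $\gamma=\kappa$, so that $\gamma\omega\le\gamma\sqrt{qh}\to0$. Let $\Xi\in\mathbb R^q$ hold the coordinates of $\sqrt\gamma\,HZ/\sigma$ in an orthonormal basis of the range of $H$. Lemma 2 gives $\|E_0\Xi\|=O(\gamma\omega)\to0$. By Lemma 4 and the Cramér–Wold device, $w^\top(Z-E_0Z)$ and $\Xi$ converge under $\mu_{\beta,0}$ to independent $N(0,\sigma^2a_1^2)$ and $N(0,I_q)$ variables.

Moreover, $U_0=\|\Xi\|^2-q\max(1,\tau)+o_p(1)$ and $\lambda\to(1-\tau_1)/2$. So $E_0\Omega$ has a positive limit, and (13) follows from (12) and Lemma 1. The weight $\Omega$ is bounded and its limit depends only on $\Xi$. Under $\nu$, the two limits therefore remain independent, the first is unchanged, and the second has density proportional to
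$$e^{-\tau_1\|x\|^2/2}\,1\{\|x\|^2<q\max(1,\tau)\}.$$
Multiplying by $\gamma^{-1/2}\to\sqrt{\tau_1}$ and using spherical symmetry gives (14).

*Case 3: $\tau<\infty$ and $q\to\infty$.* If $E_0K\le t$ at $\beta=0$, take $\beta=0$. Otherwise, (8) shows that eventually $E_0K<t$ at $\gamma=2\kappa$. By continuity we can then choose $\beta>0$ with $\gamma\le2\kappa$ and $E_0K=t$. For either choice, (8) gives $\gamma/\kappa\to1$.

Let $L$ be an auxiliary exponential variable of rate $\lambda$, with $L=\infty$ if $\lambda=0$. Then $\Omega=P(-L\le U_0<0\mid Z)$. Put $p=E\min(1,L/\sqrt q)$. Since $\lambda<1/2$, we have $p\ge e^{-1/2}/\sqrt q$, and hence $E\min\{1,(1+L)/\sqrt q\}\le Cp$. Lemma 3 now gives, uniformly over $\|u\|^2\le\log q$,
$$E_u\Omega=E\,p_q\big([-L,0)-E_uU_0\big)+o(p).\tag{15}$$
Either $E_0U_0=0$, or $L=\infty$ and $E_0U_0\le0$. Therefore $E_0\Omega\ge cp$. The bound on the normal density gives $E_u\Omega\le Cp$ for $\|u\|^2\le\log q$. For $\|u\|^2>\log q$, we have $E_u\Omega/E_0\Omega\le C\sqrt q\le Ce^{\|u\|^2}$. Together with (12) and Lemma 1, this proves (13).

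If $\|u\|=O(1)$, then $E_uU_0-E_0U_0=o(\sqrt q)$ by Lemma 3. A shift of this size changes the $p_q$-probability of an interval of length $L$ by $o(\min(1,L/\sqrt q))$, uniformly in $L$. So (15) gives $E_u\Omega/E_0\Omega\to1$.

Lemma 4, applied to $(w,v/\sqrt\gamma)$, shows that $u^\top(Z-E_0Z)\to_dN(0,\sigma^2(a_1^2+\tau_1a_2^2))$ under $\mu_{\beta,0}$. By Lemma 1, its moment generating function converges as well. Applying (12) to each fixed multiple of $u$ gives the same limit under $\nu$, which is (14). ∎

### A.2 Proof of Theorem 2

We first claim that there are constants $c,C$, depending only on $\pi$, such that $\kappa^2h\le c$ implies the following. An acceptable allocation exists, and some $b\in\mathbb R^n$ satisfies
$$\|b\|\le C\kappa\omega,\qquad E_\nu e^{u^\top(Z-m\mathbf 1-b)}\le Ce^{2\|u\|^2}\quad\text{for all }u.$$
If not, then for each integer $k$ some design with $\kappa^2h\le1/k$ violates the assertion with $C=k$. Pass to a subsequence along which $t/q$ converges in $[0,\infty]$ and $q$ is constant or tends to infinity. Lemmas 2 and 5, with $b=b_0$, give a contradiction.

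By Chernoff's bound, $P(|v^\top(Z-m\mathbf 1-b)|>x)\le2Ce^{-x^2/8}$ for all unit vectors $v$. Integration gives $\|E_\nu Z-m\mathbf 1-b\|\le C'$, which proves the bound in (c). If $\pi=1/2$, then $\nu$ is invariant under $Z\mapsto-Z$, so $\pi_i=1/2$. Part (a) follows from the tail bound by centering (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

For (b), replace $\mathcal T$ by $\mathcal T\cup(-\mathcal T)$ and put $\mathfrak b=E\sup_{u\in\mathcal T}u^\top\epsilon$. Let $N$ be a standard normal vector. Theorem 1.1 of Bednorz and Latała (2014) gives sets with
$$\mathcal T\subset\mathcal T_1+\mathcal T_2,\qquad\sup_{u\in\mathcal T_1}\|u\|_1\le C\mathfrak b,\qquad E\sup_{u\in\mathcal T_2}u^\top N\le C\mathfrak b.$$
Since $|A_i-\pi_i|\le1$, the set $\mathcal T_1$ contributes at most $C\mathfrak b$. Talagrand's comparison theorem (Talagrand, 1987; Vershynin, 2018, Section 8.6) states that a centered vector $\xi$ with $Ee^{u^\top\xi}\le e^{k\|u\|^2}$ for all $u$ satisfies $E\sup_{\mathcal T_2}u^\top\xi\le C\sqrt k\,E\sup_{\mathcal T_2}u^\top N$. By (a), this bounds the contribution of $\mathcal T_2$. ∎

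### A.3 Proof of Theorem 1 and Corollary 1

Let $\mathbb P_n$ and $P$ be the empirical and population laws of $W$, and let $\pi_i=P(A_i=1\mid\mathcal G_n)$. For a pair $f=(f_1,f_0)$ of functions of $W$, write $\bar f=\pi f_1+(1-\pi)f_0$ and $f^\circ=f_1-f_0$. Then
$$\begin{aligned}\mathbb M_nf&:=\frac1n\sum_if_{A_i}(W_i)-P\bar f\\&=(\mathbb P_n-P)\bar f+\frac1n\sum_i(A_i-\pi_i)f^\circ(W_i)+\frac1n\sum_i(\pi_i-\pi)f^\circ(W_i).\end{aligned}\tag{16}$$
Apply Theorem 2(b) conditionally on $\mathcal G_n$, followed by desymmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6). For any class of pairs, this gives
$$E\Big[1_{\mathcal E_n}\sup_f\Big|\frac1n\sum_i(A_i-\pi_i)f^\circ(W_i)\Big|\Big]\le C\Big\{E\sup_f|(\mathbb P_n-P)f^\circ|+\frac{\sup_f|Pf^\circ|}{\sqrt n}\Big\}.\tag{17}$$
Put $\delta_n=n^{-1/2}+\rho_n$. By Theorem 2(c), $n^{-1}\sum_i(\pi_i-\pi)^2=O_p(\delta_n^2)$. So the last term of (16) is at most
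$$O_p(\delta_n)\,\{\mathbb P_n(f^\circ)^2\}^{1/2}\tag{18}$$
in absolute value, simultaneously for all $f$.

*Consistency.* Consider a Glivenko–Cantelli class with an integrable envelope. The uniform law of large numbers then also holds in mean. By (17), the first two terms of (16) tend to zero uniformly in probability. If $F$ is an integrable envelope of the functions $f^\circ$, the third term is at most $kO_p(\delta_n)+\mathbb P_nF1\{F>k\}$ for every $k$. Thus $\sup_f|\mathbb M_nf|\to_p0$. In particular, $\sup_\theta\|\Psi_n(\theta)-\Psi(\theta)\|\to_p0$, and Assumption 3(1) gives $\hat\theta\to_p\underline\theta$.

*Rate and linear expansion.* Let $f_\theta$ be the pair with components $g_{a,\theta}-g_{a,\underline\theta}$, and put $\hat\delta=\|\hat\theta-\underline\theta\|$. Assumption 3(3) gives
$$o_p(n^{-1/2})=\Psi_n(\hat\theta)=\Psi_n(\underline\theta)+\Psi(\hat\theta)+\mathbb M_nf_{\hat\theta}+O_p(\hat\delta^2).\tag{19}$$
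We use two facts about a Donsker class with bounded means. Its empirical process is asymptotically equicontinuous in mean, and its squares form a Glivenko–Cantelli class in probability (van der Vaart and Wellner, 1996, Corollary 2.3.12 and Lemma 2.10.14).

Choose nonrandom balls that shrink to $\underline\theta$ and contain $\hat\theta$ with probability tending to one. By the first fact, $L_2$ continuity and (17), the first two terms of $\mathbb M_nf_{\hat\theta}$ are $o_p(n^{-1/2})$. By the second fact and (18), the third is $o_p(\delta_n)$. Also, (16)–(18) give $\Psi_n(\underline\theta)=O_p(\delta_n)$. Hence (19) becomes
$$B(\hat\theta-\underline\theta)=-\Psi_n(\underline\theta)+o_p(\hat\delta+\delta_n).$$
This proves (i), and it proves (1) when $\rho_n=O(n^{-1/2})$.

Now let $\psi$ be smooth of order $\alpha$. Markov's inequality on balls of radius $k\delta_n$, together with (i), gives $\mathbb P_n\|f_{\hat\theta}^\circ\|^2=O_p(\delta_n^{2\alpha})$. Then (18) and (19) yield
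$$B(\hat\theta-\underline\theta)=-\Psi_n(\underline\theta)+o_p(n^{-1/2})+O_p(\delta_n^{1+\alpha}),$$
which completes (ii).

*Limit law.* Write $\overline{IF}=\pi IF\{O(1)\}+(1-\pi)IF\{O(0)\}$ and $u_i=D(W_i)/\sqrt n$. The sum in (1) equals
$$\frac1{\sqrt n}\sum_i\overline{IF}(W_i)+\sum_iu_i(A_i-\pi).\tag{20}$$
Finite second moments give $\|u\|_\infty\to_p0$ and $\|u\|^2\to_pED^2$. We claim that $\|Hu\|^2\to_pa_2^2:=\lim ED_q^2$.

The spans are nested, so $D_q$ and $e=D-ED-D_q$ converge in $L_2$. The matrix $H$ annihilates constants and maps $(D_q(W_i))_i$ to its centered version, whose squared norm divided by $n$ tends to $a_2^2$. It remains to show that $\|H(e_i)_i\|^2/n\to_p0$.

Let $\tilde X$ be the centered and standardized version of $X^r$, and let $e^k=e1\{|e|\le k\}$. Since $E[e\tilde X]=0$, Bessel's inequality gives $\|E[e^k\tilde X]\|\le\|e-e^k\|_{L_2}$. The sample covariance of $e^k$ and $\tilde X$ differs from $E[e^k\tilde X]$ by $O_p(k\sqrt{q/n})$. Therefore
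$$\frac{\|H(e_i)_i\|}{\sqrt n}\le\{\mathbb P_n(e-e^k)^2\}^{1/2}+\frac{\|e-e^k\|_{L_2}+O_p(k\sqrt{q/n})}{\lambda_{\min}(\hat\Sigma)^{1/2}}.$$
Here $q/n\to0$ and $e^2$ is uniformly integrable. Letting $n\to\infty$ and then $k\to\infty$ proves the claim.

Apply (14) along almost surely convergent subsequences, with $a_1^2=ED^2-a_2^2$. The conditional characteristic function of the second term of (20), given $\mathcal G_n$, converges in probability to that of $\sqrt{\pi(1-\pi)}(a_1z+a_2r_\tau)$. The first term is $\mathcal G_n$-measurable and converges to $N(0,\operatorname{Var}\overline{IF})$. The two limits are therefore independent. Since $V=\operatorname{Var}\overline{IF}+\pi(1-\pi)ED^2$, we obtain (2).

*Variance estimation.* As $H$ is a contraction, we may replace $\widehat{IF}_i$ by $IF(O_i)$. The law of large numbers proved above, applied to $IF^2$, gives $\hat V\to_pV$. After the replacement,
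$$\hat D_i=D(W_i)+(A_i-\pi)F(W_i),\qquad F=\frac{IF\{O(1)\}}\pi+\frac{IF\{O(0)\}}{1-\pi}.$$
It suffices to show that the projection of the second summand has squared norm $o_p(n)$. By truncation, we may assume $|F|\le k$. Theorem 2(a) gives $\operatorname{Cov}(A\mid\mathcal G_n)\preceq CI$ on $\mathcal E_n$. So the projection of $((A_i-\pi_i)F(W_i))_i$ has conditional mean squared norm at most $Ck^2q=o(n)$. The vector $((\pi_i-\pi)F(W_i))_i$ has squared norm $O_p(k^2n\delta_n^2)=o_p(n)$. Hence $\hat R^2\to_pR^2$. ∎

*Proof of Corollary 1.* Use (16) with $f_a=f(O(a))$. On $\mathcal E_n$ its third term vanishes. Under simple randomization, the first term is the conditional mean of $\mathbb M_nf$ given the $W_i$, so its expected supremum is at most $E^*S_n$ by Jensen's inequality. The expected supremum of the second term under simple randomization is then at most $2E^*S_n$. The first term does not depend on the design, and Theorem 2(b) transfers the bound on the second. ∎

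### A.4 Proof of Proposition 1

Break ties with independent uniform labels, and let $M_{(2)}$ be the second smallest distance. Condition on the index of the winner and on the losing draws and their labels. The winner's law is then a mixture of simple randomization conditioned on $\{M<M_{(2)}\}$ and on $\{M\le M_{(2)}\}$. So the design is a rerandomization with a random threshold in $[M_{(2)},M_{(2)}+1/n]$.

By passing to subsequences, we may treat the covariates as nonrandom with $T^{6/q}h\to0$. Write $P^*$ for simple randomization. Excluding empty arms changes the probabilities below by a factor $1+o(1)$.

Fix $k>1$, and consider the threshold $t=q/\kappa_0$ with $\kappa_0=kT^{3/q}$. Choose $\beta$ with $\gamma=\kappa_0$. The derivative in $\beta$ of $\log E^*e^{\beta(t-K)/2}$ is $(t-E_0K)/2$. Integrating (8) gives, eventually,
$$P^*(K<t)\le E^*e^{\beta(t-K)/2}\le\exp\{q-(q/3)\log\kappa_0\}.$$
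Hence $TP^*(M<q/\kappa_0)\le(ek^{-1/3})^q$. A union bound shows that $\kappa=O_p(T^{3/q})$.

Next take $t=\varepsilon q$ with $\varepsilon\in(0,1)$ fixed, and take the bounded $\beta$ from Lemma 5. Jensen's inequality and (13) give
$$P^*(K<t)=E^*[e^{\beta(t-K)/2}]\,E_0\Omega\ge e^{-C_\varepsilon q}.$$
If $T^{1/q}\to\infty$, then with probability tending to one at least two draws have $M<\varepsilon q$. Thus $M_{(2)}/q\to_p0$. ∎

### A.5 Proof of Theorem 3

Let $\mathcal N=\{i:S_i=0\}$, so that $|\mathcal N|/n\to_p1/2$. The second-moment matrix of $n$ independent isotropic sub-Gaussian vectors in $\mathbb R^q$ is within $O_p(\sqrt{q/n})$ of the identity in operator norm when $q\le n$ (Vershynin, 2018, Theorem 4.6.1). We apply this to $\sqrt2X_i^r$. Since $\|\bar X^r\|^2=O_p(q/n)$, all eigenvalues of $\hat\Sigma$ tend to one.

Thus, with probability tending to one, $H_{ii}\le3\|X_i^r-\bar X^r\|^2/n\le12q/n$ for all $i$. For $i\in\mathcal N$ we have $X_i^r=0$, and so $H_{ii}=O_p(q/n^2)$ uniformly. It follows that
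$$\sum_{i\in\mathcal N}H_{ii}=o_p(q),\qquad\omega\|H1_{\mathcal N}\|\le\sqrt{qh}\sum_{i\in\mathcal N}H_{ii}^{1/2}=o_p(q).$$
Pass to subsequences along which these limits and $h\to0$ hold almost surely, and condition on the $W_i$.

Take $\beta$ from Lemma 5 and $u=0$. Then $\gamma\to2$ and $\beta\sigma^2\to1$. A second-order expansion of $E\tanh(\zeta-\beta y_i)$ gives
$$(b_0)_i=-\beta\sigma^2\bar y_i-m\beta^2\sigma^2Ey_i^2+O(E[\eta_iy_i^2]).\tag{21}$$
Summing over all $i$ and using Lemma 2 with $t=q/2$ yields
$$\mathbf 1^\top b_0=mq/2-mq/2+o(q)=o(q).$$
On $\mathcal N$, (5) and (7) give $\sum_{\mathcal N}Ey_i^2=o(q)$. Since $\|b_0\|=O(\omega)$, we also have
$$\sum_{i\in\mathcal N}\bar y_i=1_{\mathcal N}^\top Hb_0+\frac{t|\mathcal N|}nE\bar Z-\sum_{i\in\mathcal N}d_iEZ_i=\frac{mq}4+o(q).$$
So (21) gives $1_{\mathcal N}^\top b_0=-mq/4+o(q)$.

By (13), both $\mathbf 1^\top(Z-E_0Z)$ and $1_{\mathcal N}^\top(Z-E_0Z)$ are $O_p(\sqrt n)=o_p(q)$ under $\nu$. With $\varepsilon=q/n$, we conclude that, unconditionally,
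$$\frac{N_1}n=\pi+o_p(\varepsilon),\qquad\frac1n\sum_i(A_i-\pi)(S_i-\tfrac12)=\frac{m\varepsilon}8+o_p(\varepsilon).$$
Define
$$L_1=\frac1{n\pi}\sum_iA_i(S_i-\tfrac12),\qquad L_0=\frac1{n(1-\pi)}\sum_i(1-A_i)(S_i-\tfrac12).$$
Since $\bar S-1/2=o_p(\varepsilon)$,
$$L_1=\frac{m\varepsilon}{8\pi}+o_p(\varepsilon),\qquad L_0=-\frac{m\varepsilon}{8(1-\pi)}+o_p(\varepsilon).$$
The outcome mean in arm $a$ is $1/2+L_a+o_p(\varepsilon^2)$, and $n^{-1}\sum_iIF(O_i)=2(L_1-L_0)$. Expanding the ratio gives
$$\hat\Delta-1=2(L_1-L_0)-4L_0(L_1-L_0)+o_p(\varepsilon^2).$$
Substituting the expressions for $L_1$ and $L_0$ yields both limits. The remainder in (1) is therefore a positive constant times $\{1+o_p(1)\}q^2/n^{3/2}$, which tends to zero exactly when $q=o(n^{3/4})$. ∎
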